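\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\Lay}{\mathscr{N}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Adaptive Laws Does a Safety Filter Need?\\
A Sharp Trade-off for Systems with Many Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
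\maketitle

\begin{abstract}
This paper determines how the order, the gain and the conservatism of a safety filter constrain one another when the control-input matrix is unknown. We consider relative-degree-one systems with $n$ inputs, exact state measurements and known regularity bounds, whose most effective input direction is within an angle $\arccos\rho$ of the barrier gradient. Starting from a margin $\ep$, the filter must keep the system safe with a correction at most $c$ times that of the true-model filter, plus $\ep$, where $1<c<1/\rho$. For filters with $k=o(n/\log n)$ normalized internal states, the least possible Lipschitz constant $L$ satisfies
\[
\frac{k+1}{n}\log L\;\longrightarrow\;\frac12\log\frac{1-\rho^2}{1-c^{-2}}
\]
as $n\to\infty$ and then $\ep\to0$. The lower bound uses constant input matrices and a bounded disturbance tangent to the boundary. For time-invariant filters facing slowly drifting input matrices, $k+1$ is replaced by $k\ge1$. In both cases, for small $\ep$, on the order of $n/\log n$ states are necessary and sufficient for a polynomial gain.
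\end{abstract}

\noindent\textbf{Keywords:} Safety Filters; Control Barrier Functions; Adaptive Control; Controller Order; Fundamental Limits

\section{Introduction}\label{sec:intro}

A safety filter adds a correction to a nominal input so that the state stays in a prescribed set. When the model is known, a control barrier function (CBF) and a quadratic program (QP) give the smallest correction that satisfies the barrier inequality \cite{ames}. When it is not, adaptive CBF methods estimate the unknown parameters online \cite{taylor,lopez}. Recent designs reduce the resulting conservatism \cite{gutierrez,kamaldar} or allow uncertainty in the control-input matrix \cite{fisher}. They typically keep at least one state for each unknown parameter.

Wang and Xu \cite{wang} showed that far fewer states suffice for safety. By adapting norms of parameter errors, they need $2n$ adaptive laws for a diagonal $n\times n$ input matrix, and only two for a full matrix with positive definite symmetric part. They point to this economy as an advantage \cite[Remark 4]{wang}. They also observe that the two-law controller is conservative, because its input is always parallel to the barrier gradient, and they leave a less conservative design for future work \cite[Remark 7]{wang}. The model-free CBF controller of \cite{lanza} has no internal state and acts along the gradient too. This raises the question of whether the conservatism can be removed while the number of laws stays small.

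The lower bounds we know of concern other resources. Saligrama \cite{saligrama} bounds the regret of safe adaptation through the information that can be gathered safely. Chen and Hazan \cite{chen} prove a regret bound exponential in the dimension for black-box linear control. Both allow unlimited memory. Data-rate and rate--cost theorems \cite{nair,kostina} restrict a communication channel. We are not aware of an earlier result that quantifies how the order of a safety filter limits its conservatism.

This paper gives such a result, with matching exponents. We measure conservatism by the ratio $c$ between the correction applied and that of the true-model CBF-QP, up to a tolerance $\ep$. We measure gain by the Lipschitz constant $L$ of the filter, after its $k$ states have been scaled to unit range. Let $\rho$ be the guaranteed cosine between the barrier gradient and the most effective input direction, so that a correction along the gradient achieves the ratio $1/\rho$. Put
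\begin{equation}\label{Q}
Q(c)=\frac{1-\rho^2}{1-c^{-2}},\qquad \bar c=c+2\ep .
\end{equation}
For $n\ge3$ and $1<c<\bar c<1/\rho$, we prove the following in the noise-free, relative-degree-one setting of Section \ref{sec:pre}.
\begin{itemize}
\item Every filter satisfies $(1+\bar cL/\ep)^{k+1}\ge \ep\,\bar c^{-2}Q(\bar c)^{(n-2)/2}$ (Theorem \ref{thm:lower}). The plants that force this have a constant input matrix and a bounded unknown drift, as in \cite{wang}.
\item If the filter is time-invariant and the input matrix may drift, however slowly, a similar bound holds with $k$ in place of $k+1$ (Theorem \ref{thm:auto}).
\item For every $k\le n$, a gain $O(n^{36})\,Q(c)^{(n+1)/(2k+2)}$ is achievable for all nonlinear time-varying plants that obey given regularity bounds. One more state makes the filter time-invariant (Theorem \ref{thm:upper}).
\end{itemize}
Thus, with two adaptive laws and a gain subexponential in $n$, the gradient direction used in \cite{wang} gives asymptotically the best worst-case ratio, up to the tolerance. At polynomial gain, any fixed improvement needs $\Omega(n/\log n)$ laws. That many already reach any fixed ratio $c>1$, however many parameters are unknown.

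The lower bounds rest on the sphere-covering count of rate--distortion theory. The construction also borrows known ideas: successive refinement \cite{equitz}, scanning a list of candidate controllers \cite{martensson}, serving many plants with one memoryless feedback \cite{homockqai}, and adding a function of the state to an estimate to avoid differentiation \cite{astolfi}. Its main difficulty is that a search with a continuous, low-dimensional state must fail for some plant at any prescribed time (Proposition \ref{prop:bu}). We adapt the exponential shifts of \cite{miller} so that, for every plant, it fails only rarely.

Section \ref{sec:pre} states the problem. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:upper} constructs the filter and derives the trade-off. Section \ref{sec:examples} gives two examples and Section \ref{sec:conclusion} concludes.

\section{Preliminaries \& Problem Statement}\label{sec:pre}

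\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The Euclidean norm and the induced matrix norm are $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and $\Sp^{n-1}$ is the unit sphere of $\R^n$. Lipschitz constants in $(t,x,z)$ refer to the metric $\max\{|t-t'|,\|x-x'\|,\|z-z'\|_\infty\}$. Throughout, $c>1$, $0\le\rho<1$, $0<\ep\le1/2$ and $\Lambda\ge1$ are fixed, and $n\ge3$.

\subsection{Control Barrier Function}
Let $x=(x_1,x_2)\in\R^m\times\R^n$, and let $v=u-u_d\in\R^n$ be the correction to a nominal input $u_d$. Absorbing $u_d$ into the drift, we write the plant as
\begin{equation}\label{plant}
\dot x=f(t,x)+\begin{pmatrix}0\\ G(t,x)\end{pmatrix}v .
\end{equation}
The safe set is $\C=\{x:h(x)\ge0\}$, where $h$ is continuously differentiable with row gradient $h_x=(h_{x_1},h_{x_2})$. Along solutions,
\[
\dot h=-a+\ip{\beta}{v},\qquad a=-h_xf,\qquad \beta=G^\top h_{x_2}^\top .
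\]
We choose the unit of time so that the CBF inequality reads $\dot h\ge-h$. The CBF-QP minimizes $\|v\|$ under this constraint, and its solution is
\[
v^*=(a-h)_+\,\beta/\|\beta\|^2 .
\]
Where $\beta=0$ we set $v^*=0$.

\subsection{Problem Formulation}
The designer knows $h$ and the constants, but not $f$ or $G$. Let $\Lay=\{x:0\le h(x)\le\ep\}$.

\begin{assumption}\label{as:h}
The function $h$ is $\Lambda$-Lipschitz on $\C$. On $\Lay$, $h_{x_2}\ne0$ and the gradient direction $e=h_{x_2}^\top/\|h_{x_2}\|$ is $\Lambda$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:reg}
The functions $f$ and $G$ are locally Lipschitz. On $[0,\infty)\times\Lay$, the functions $a$ and $\beta$ are $\Lambda$-Lipschitz, $\max\{\|f\|,\|G\|,|a|\}\le\Lambda$, and $1/\Lambda\le\|\beta\|\le\Lambda$.
\end{assumption}

\begin{assumption}\label{as:cone}
On $[0,\infty)\times\Lay$, $\big\|\beta/\|\beta\|-\rho e\big\|\le\bar\rho$, where $\bar\rho=\sqrt{1-\rho^2}$.
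\end{assumption}

\begin{remark}
For $\rho>0$, Assumption \ref{as:cone} says that $\ip{\beta}{e}\ge\rho\|\beta\|$. The condition $(G+G^\top)/2\succeq b^*I$ of \cite[Assumption 5]{wang} implies it for $\rho\le b^*/\sup\|G\|$. For $\rho=0$ it is void, so a completely unknown control direction is covered as well. Assumption \ref{as:reg} asks for known Lipschitz bounds on $a$ and $\beta$. In \cite{wang}, a known Lipschitz constant of the unknown drift is needed only for the data-driven part.
\end{remark}

A \emph{filter of order $k$} is a system
\begin{equation}\label{filter}
\dot z=F(t,x,z),\qquad v=K(t,x,z),\qquad z(0)=z^0\in\R^k .
\end{equation}
It has \emph{gain} $L>0$ if $F$ and $K$ are globally $L$-Lipschitz, with $F$ measured in $\|\cdot\|_\infty$. It is \emph{autonomous} if $F$ and $K$ do not depend on $t$. A coordinate $z_j$ is \emph{angular} if $F$ and $K$ are $1$-periodic in it.

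The filter is \emph{admissible} for a plant if every closed-loop solution with $h(x(0))\ge\ep$ satisfies, on its maximal interval of existence,
\begin{equation}\label{adm}
h(x(t))\ge0,\qquad \|v(t)\|\le c\,\|v^*(t,x(t))\|+\ep ,
\end{equation}
and every non-angular coordinate of $z$ stays in $[0,1]$. The last condition fixes the scale of $z$, without which the gain would have no meaning. Solutions are global when $\C$ is compact.

\begin{problem}\label{prob}
Determine $L^*(n,k)$, the infimum of all $L$ with the following property: for every $m\ge0$ and every $h$ satisfying Assumption \ref{as:h}, one filter of order $k$ and gain $L$ is admissible for all plants satisfying Assumptions \ref{as:reg} and \ref{as:cone}. Determine also the corresponding quantity $L^*_{\rm a}(n,k)$ for autonomous filters.
\end{problem}

\section{Lower Bounds on the Order and Gain}\label{sec:lower}
In this section we first confine the closed loop to $k+1$ dimensions. We then count the input directions that a filter can produce there.

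\subsection{Benchmark Plants}
Fix a unit vector $e\in\R^n$ and a constant $B\ge1$ with $\ep B<1$. Let $h=\ip{e}{x_2}$, and consider the plants
\begin{align}
\dot x_1=1,\qquad \dot x_2&=-e+d(x_1)+Gv &&(m=1),\label{B1}\\
\dot x_2&=-e+d(t)+G(t)v &&(m=0).\label{B2}
\end{align}
Here $\|G\|\le B$ and $\beta=G^\top e$ satisfies $\|\beta\|\ge1$. The matrix $G$ is constant in \eqref{B1} and $1$-Lipschitz in \eqref{B2}. A \emph{disturbance} $d$ is any Lipschitz function with values in $e^\perp$ and $\|d\|\le B(c+1)$. These plants have $a=1$ and satisfy Assumptions \ref{as:h} and \ref{as:reg} with $\Lambda=B(c+2)$. The disturbance enters neither $\dot h$ nor $v^*$.

Given a filter, write $F(t,\xi,z)$ and $K(t,\xi,z)$ for its values at $x_2=\xi e$, with $x_1=t$ in the case of \eqref{B1}. The \emph{reduced system} is
\begin{equation}\label{red}
\dot\xi=-1+\ip{\beta}{K(t,\xi,z)},\qquad \dot z=F(t,\xi,z),\qquad (\xi,z)(0)=(\ep,z^0).
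\end{equation}
It is globally Lipschitz in $(\xi,z)$, so its solution is global.

\begin{lemma}\label{lem:red}
Fix $G$, and suppose that the filter is admissible for every disturbance. Then on each bounded time interval the solution of \eqref{red} is a closed-loop solution for some disturbance. Along it, $0\le\xi\le1$ and $\|K\|\le c+\ep$.
\end{lemma}
\begin{proof}
Suppose that $\|K\|\le c+1$ along \eqref{red} on $[0,T]$. This holds for $T=0$, by \eqref{adm} with $d=0$. Put $d(t)=-(I-ee^\top)GK(t,\xi(t),z(t))$ on $[0,T]$ and extend it by constants. This is a disturbance, and $x_2=\xi e$ solves the corresponding closed loop on $[0,T]$. By \eqref{adm}, on $[0,T]$ we have $\xi\ge0$ and
\[
\|K\|\le c(1-\xi)_++\ep\le c+\ep<c+1 .
\]
By continuity these bounds hold for all time. Finally, $\dot\xi\le-1+B\ep<0$ whenever $\xi\ge1$.
\end{proof}

Let $\bar K$ be the projection of $K$ onto the ball of radius $c+\ep$. It is $L$-Lipschitz, and it equals $K$ along \eqref{red}.

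\begin{lemma}\label{lem:count}
Let $G$ be a random matrix as in \eqref{B1}, with $\Pb(\ip{\beta}{p}>1/\bar c)\le q$ for every unit vector $p$. If a filter of order $k$ and gain $L$ is admissible for \eqref{B1} for all values of $G$ and all disturbances, then
\[
\Big(1+\frac{B\bar cL}{\ep}\Big)^{k+1}q\;\ge\;\frac{\ep}{2B\bar c^2}.
\]
\end{lemma}
\begin{proof}
Let $\Phi(t)$ be the maximum of $\ip{\beta}{\bar K(t,\xi,z)}$ over $(\xi,z)\in[0,1]^{k+1}$. By Lemma \ref{lem:red}, $\dot\xi\le-1+\Phi$ and $\xi\ge0$. Hence
\begin{equation}\label{int}
\int_0^T\Phi(t)\,dt\ge T-\ep\qquad\text{for all $T$ and all values of $G$.}
\end{equation}
Put $\zeta=\ep/(2\bar c)$, so that $(c+\ep)/\bar c=1-2\zeta$. There is a grid of $J\le(1+B\bar cL/\ep)^{k+1}$ points that comes within $\zeta/(BL)$ of every point of the cube. Fix $t$. With probability at least $1-Jq$, we have $\ip{\beta}{\bar K}\le1-2\zeta$ at all grid points, and then $\Phi(t)\le1-\zeta$. In any case $\Phi(t)\le B\bar c$. Thus $\E\Phi(t)\le1-\zeta+B\bar cJq$ for every $t$. Taking expectations in \eqref{int} and letting $T\to\infty$ gives $B\bar cJq\ge\zeta$.
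\end{proof}

\subsection{Constant Control-Input Matrices}
In the rest of this section, $e$ is the first coordinate vector and $B=1$. For $w\in\Sp^{n-2}$ let
\[
G_w=\begin{pmatrix}\rho&\bar\rho\,w^\top\\-\bar\rho\,w&I-(1-\rho)ww^\top\end{pmatrix},\qquad \beta_w=G_w^\top e=\begin{pmatrix}\rho\\ \bar\rho\,w\end{pmatrix}.
\]
The matrix $G_w$ rotates one plane through the angle $\arccos\rho$. Its symmetric part is at least $\rho I$, and Assumption \ref{as:cone} holds.

\begin{theorem}\label{thm:lower}
Let $\rho\bar c<1$. Suppose that a filter of order $k$ and gain $L$ is admissible for \eqref{B1} with $G=G_w$, for all $w$ and all disturbances. Then
\[
\Big(1+\frac{\bar cL}{\ep}\Big)^{k+1}\ge\frac{\ep}{\bar c^2}\,Q(\bar c)^{(n-2)/2}.
\]
\end{theorem}
\begin{proof}
Take $w$ uniform. By Lemma \ref{lem:cap} in the Appendices, Lemma \ref{lem:count} applies with $q=\frac12Q(\bar c)^{-(n-2)/2}$.
\end{proof}

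\begin{remark}
The plant \eqref{B1} has the form studied in \cite{wang}. The unknown parameters are the entries of $G_w$, which lie in $[-1,1]$. The disturbance is the bounded unknown Lipschitz drift $f_u$ of that paper, and the safe set is a half-space, as in its examples. The disturbance is chosen with knowledge of the filter, and its Lipschitz constant is not bounded in advance. It prevents the filter from storing information in the tangential plant states. The bound uses only the Lipschitz constant of $K$ in $(x,z)$, so neither faster adaptation nor high-frequency dither avoids it.
\end{remark}

The next observation holds at every gain. It is related to Buridan's principle \cite{lamport}.

\begin{proposition}\label{prop:bu}
Under the hypotheses of Theorem \ref{thm:lower}, let $k\le n-3$. For every $T$, one of these plants has a closed-loop solution with $h(x(0))=\ep$ and $\ip{\beta}{v(T)}\le\rho\|v(T)\|$.
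\end{proposition}
\begin{proof}
The map $w\mapsto(\xi(T),z(T))$ defined by \eqref{red} is continuous from $\Sp^{n-2}$ to $\R^{k+1}$. By the Borsuk--Ulam theorem it takes the same value at some pair $\pm w$. The two plants then receive the same $v(T)$. Since $\beta_w+\beta_{-w}=2\rho e$, one of them satisfies the inequality. Lemma \ref{lem:red} supplies the disturbance.
\end{proof}

\subsection{Extension to Drifting Control-Input Matrices}
The exponent $k+1$ appears because the value of $h$ can serve as one more state. A filter without a clock loses this state when the plant drifts.

\begin{theorem}\label{thm:auto}
Let $\rho\bar c<1$ and $0<\omega\le1$. Suppose that an autonomous filter of order $k$ and gain $L$ is admissible for \eqref{B2}, for all $\omega$-Lipschitz matrices $G(t)=G_{w(t)}$ and all disturbances. Then
\[
\Big(1+\frac{2\bar cL}{\ep}\Big)^{k}\ge\frac{\ep}{12\,\bar c^2}\,Q(\bar c)^{(n-2)/2}.
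\]
\end{theorem}
\begin{proof}
Assume the contrary. Put $\zeta=\ep/(3\bar c)$, so that $(c+\ep)/\bar c=1-3\zeta$. For $\xi\in\R$ define
\[
\A(\xi)=\big\{w\in\Sp^{n-2}:\ \ip{\beta_w}{\bar K(\xi,z)}\le1-\zeta\ \text{ for all }z\in[0,1]^k\big\}.
\]
Let $w,w'$ be independent and uniform, and let $[w,w']$ be the shorter great-circle arc between them. We claim that
\begin{equation}\label{arc}
\Pb\big([w,w']\not\subset\A(\xi)\big)<1/4\qquad\text{for every }\xi .
\end{equation}
On the half great circle that starts at $w$ and passes through $w'$, mark $\lceil\pi\bar c/(2\zeta)\rceil\le6\bar c^2/\ep$ points at fixed arc lengths, so that every point is within $\zeta/\bar c$ of a mark. Each mark is uniformly distributed. Take also a grid of at most $(1+2\bar cL/\ep)^k$ points that comes within $\zeta/L$ of every point of $[0,1]^k$. If $\ip{\beta}{\bar K}\le1-3\zeta$ for all marks and grid points, then the arc lies in $\A(\xi)$. By Lemma \ref{lem:cap}, this fails with probability at most
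\[
\frac{6\bar c^2}{\ep}\Big(1+\frac{2\bar cL}{\ep}\Big)^k\cdot\frac12\,Q(\bar c)^{-(n-2)/2}<\frac14,
\]
which proves \eqref{arc}.

Let $\xi_i=\ep-i\zeta/(2L)$. Call $w$ \emph{$i$-good} if $[w,w']\subset\A(\xi_i)$ for a set of $w'$ of measure greater than $1/2$. By \eqref{arc} and Markov's inequality, the $i$-good points have measure greater than $1/2$. Two sets of measure greater than $1/2$ intersect. We can therefore choose $w_0,w_1,\dots$ in turn so that $w_i$ is $i$-good and $[w_i,w_{i+1}]\subset\A(\xi_i)$.

Let $w(t)$ traverse these arcs in order, spending a time $T\ge1/L$ on each, with $T$ so large that $G_{w(t)}$ is $\omega$-Lipschitz. On the $i$-th arc, $\dot\xi\le-\zeta/2$ whenever $\xi\in[\xi_{i+1},\xi_i]$. Hence, if $\xi\le\xi_i$ at the start of that arc, then $\xi\le\xi_{i+1}$ at its end. Eventually $\xi<0$, contrary to Lemma \ref{lem:red}.
\end{proof}

\section{A Filter That Attains the Exponents}\label{sec:upper}
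This section proves the following theorem and combines it with the lower bounds.

\begin{theorem}\label{thm:upper}
Suppose that (i) $\rho c<1$ and $0\le k\le n$; (ii) $h$ satisfies Assumption \ref{as:h}. Then there is a time-periodic filter of order $k$ that is admissible for every plant satisfying Assumptions \ref{as:reg} and \ref{as:cone}, with gain at most
\[
A\,n^{36}\,Q(c)^{\frac{n+1}{2(k+1)}} .
\]
Here $A$ depends only on $c$, $\ep$ and $\Lambda$. The same bound is achieved by an autonomous filter of order $k+1$.
\end{theorem}

The size of the correction will be a function of $h$, and its direction will be a node of an $N$-ary tree of depth $k+1$. Each state stores one branch index. The last index is read from the fine position of $h$ relative to a rising reference.

\subsection{Filter Design}
\emph{Magnitude.} Put
\[
M=c\Lambda^2+1,\qquad \sigma=\frac{\ep}{8c\Lambda},\qquad r=\frac{c\,a_+}{\|\beta\|},
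\]
so that $r\le M-1$ on $\Lay$. On a piece of trajectory in $\Lay$ with $\|v\|\le M$, we have $\|\dot x\|\le\Lambda(1+M)$. So there is $D\ge\Lambda(1+M)$, depending only on $c$ and $\Lambda$, such that on every such piece $|\dot h|\le D$ and $r$ is $D$-Lipschitz in time. Define, for $x\in\C$,
\[
\delta=\frac{\sigma}{4D},\qquad \alpha=\frac{\sigma}{16D},\qquad \bar h=\min\{h,\delta\},\qquad \mu=M\Big(1-\frac{\bar h}{\delta}\Big).
\]
The \emph{excess} is $X=(\mu-r)_+$ where $h\le\delta$, and $X=0$ where $h\ge\delta$. It is continuous. Our aim is to keep it below $3\ep/4$.

\emph{Coordinates.} Identify $\R^n$ with $\R^n\times\{0\}\subset\R^{n+1}$. Let $\Pi$ be the projection onto it, and let $e_0$ be the last coordinate vector. The reflection $H=I-(e-e_0)(e-e_0)^\top$ exchanges $e(x)$ and $e_0$, and it is Lipschitz in $x\in\Lay$. Every correction will have the form $v=\mu\Pi Hp$ with $\|p\|\le1$, understood as $v=0$ where $h\ge\delta$. Where $0\le h\le\delta$, this gives
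\begin{equation}\label{hdot}
\dot h=-a+\ip{b}{p},\qquad b=\mu H\beta,\qquad |a|+\|b\|\le D .
\end{equation}
The unit vector $\hat b=H\beta/\|\beta\|$ satisfies $\|\hat b-\rho e_0\|\le\bar\rho$. There is $D'\ge D$, depending only on $c,\ep,\Lambda$, such that on any piece of trajectory with $0\le h\le\delta$, both $X$ and $-a+\ip{b}{p}$ are $D'$-Lipschitz in time for each fixed $\|p\|\le1$.

\emph{Tree.} Define $\rho_j,\bar\rho_j\ge0$ by $\bar\rho_j^2=1-\rho_j^2=\bar\rho^2Q(c)^{-j/(k+1)}$, so that $\rho_0=\rho$ and $\rho_{k+1}=1/c$. Put $\eta=(1-c^{-2})/(2n+4)$. A unit vector $p$ at depth $j$ \emph{fits} a unit vector $\hat b$ if $\|\hat b-\rho_jp\|\le\bar\rho_j$. For $j\ge1$ this means $\ip{\hat b}{p}\ge\rho_j$. Lemma \ref{lem:tree} gives an integer
\begin{equation}\label{N}
N=O(n^{5/2})\,Q(c)^{\frac{n+1}{2(k+1)}}
\end{equation}
and unit vectors $p(i_1,\dots,i_j)\in\R^{n+1}$, for $0\le j\le k+1$ and indices in $[N]$, with root $e_0$ and the following property.
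\begin{itemize}
\item[(T)] If a node at depth $j-1\le k$ fits $\hat b$, then one of its children $p$ satisfies $\ip{\hat b}{p}\ge\rho_j+\eta$.
\end{itemize}
Extend $p(\cdot)$ to $\Z^j$ with period $N$ in each index. For $y\in\R^j$ with a nearest lattice point $\mathbf i$, let
\[
P_j(y)=\min\{1,\,2-4\|y-\mathbf i\|_\infty\}\,p(\mathbf i).
\]
This map vanishes on the boundaries of the lattice cells and is $4$-Lipschitz. It equals $p(\mathbf i)$ when $\|y-\mathbf i\|_\infty\le1/4$.

\emph{Tie-breaking.} Lemma \ref{lem:ties} gives a gap $g\in(0,\sigma)$, a number of rounds $S$, and offsets $o^s_{j,i}\in[0,\sigma\eta]$ for $s\in[S]$, $j\in[k]$, $i\in[N]$. For a vector $b$ and a round $s$, the \emph{greedy path} chooses $i_1,\dots,i_k$ in turn, with $i_j$ maximizing
\begin{equation}\label{score}
\ip{b}{p(i_1,\dots,i_{j-1},i)}+o^s_{j,i}
\end{equation}
over $i\in[N]$. The round is \emph{decisive} for $b$ if at each depth the maximizer beats every other index by at least $g$. The offsets have the following property.
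\begin{itemize}
\item[(D)] For every $\|b\|\le D$, at least $(1-\alpha)S$ rounds are decisive.
\end{itemize}

\emph{Schedule.} Set
\[
\tau=\frac{g}{8D'},\quad T=\frac{\tau}{S},\quad R=\Big\lceil\frac{8(D+1)}{g}\Big\rceil,\quad \Delta=\frac{\alpha T}{k(2R+4)+2},\quad \ell=\frac{20}{g\Delta},
\]
and define thresholds $\theta_\nu=D+1-\nu g/4$ for $0\le\nu\le R$. They satisfy $|\theta_\nu|\le D+2$ and $\theta_R\le-D-1$. The filter has period $\tau$. A period consists of $S$ rounds of length $T$, and a round consists of $k+1$ slots. Every slot begins and ends with a ramp of length $\Delta$. Between its ramps:
\begin{itemize}
\item slot $j\in[k]$ contains, for $\nu=0,\dots,R$ in turn, a forward sweep and then a backward sweep with threshold $\theta_\nu$, each of length $\Delta$;
\item slot $k+1$ contains a hold of length $(1-\alpha)T$.
\end{itemize}
Let $\psi(t)$ be $0$ at the ends of each slot, linear on the ramps, and $1$ between them. In a sweep let $\chi(t)=\sin^2(\pi t'/\Delta)$, where $t'$ is the time since the sweep began.

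\emph{Adaptive laws.} Let $V_0=2D+3$. For slot $j\in[k]$ of round $s$, define continuous piecewise linear functions $V^\pm$ on $\R$ that equal $V_0$ except as follows.
\begin{itemize}
\item For each $i\in[N]$, $V^+$ has a V-shaped dip on $[i,i+\frac14]$, with bottom value $-o^s_{j,i}$ at $i+\frac18$. It falls to $-V_0$ on $[N+\frac12,N+1]$ and equals $-V_0$ beyond.
\item For each $i\in[N]$, $V^-$ has a V-shaped dip on $[i-\frac14,i]$, with bottom value $-o^s_{j,i}$ at $i-\frac18$. It equals $-V_0$ on $(-\infty,0]$ and rises to $V_0$ on $[0,\frac12]$.
\end{itemize}
Let $z(0)=0$. During a sweep of slot $j$, with upper signs for a forward sweep, put
\begin{equation}\label{law}
y_j=N(z_j\mp\ell\chi\bar h),\qquad \dot z_j=\pm\ell\big[\chi\,(\theta_\nu+V^\pm(y_j))+\dot\chi\,\bar h\big].
\end{equation}
At all other times, $y_j=Nz_j$ and $\dot z_j=0$. The last index needs no state:
\begin{equation}\label{last}
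y_{k+1}=N\ell(\sigma t''-\bar h),
\end{equation}
where $t''$ is the time since the round began. During slot $j\in[k+1]$ the correction is
\begin{equation}\label{out}
v=\psi\,\mu\,\Pi H\,P_j(y_1,\dots,y_j).
\end{equation}

\subsection{Analysis of the Filter}
The filter never differentiates a measurement. Nevertheless, \eqref{law} gives, almost everywhere in a sweep,
\begin{equation}\label{ydot}
\dot y_j=\pm N\ell\chi E^\pm,\qquad E^\pm=\theta_\nu+V^\pm(y_j)-\dot{\bar h}.
\end{equation}
While $x\in\C$ we have $|\dot{\bar h}|\le D$. So $E^\pm\ge1$ where $V^\pm=V_0$, and $E^\pm\le-1$ where $V^\pm=-V_0$. In both kinds of sweep, $\dot y_j\ge0$ for $y_j\le0$ and $\dot y_j\le0$ for $y_j\ge N+1$. Hence
\begin{equation}\label{range}
y_j\in[0,N+1]\quad\text{for all }j\in[k],\text{ as long as }x\in\C .
\end{equation}

\begin{lemma}\label{lem:period}
Let $[t_0,t_0+\tau]$ be a period. Suppose that $x\in\C$ up to time $t_0+\tau$, and that $X\ge\ep/4$ throughout the period. Then $h$ increases by at least $\sigma\tau/2$ over the period, and $X(t_0+\tau)\le X(t_0)$.
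\end{lemma}
\begin{proof}
Since $X>0$, we have $h<\delta$ and $\bar h=h$ throughout. In this proof $a$, $b$ and $\hat b$ denote the values at $t_0$. Whenever a node $p$ is applied during the period, \eqref{hdot} and $D'\tau=g/8$ give
\begin{equation}\label{frozen}
\big|\dot h+a-\ip{b}{p}\big|\le g/8 .
\end{equation}
From $\mu\ge r+\ep/4$ and $\|\beta\|\ge1/\Lambda$ we also get
\begin{equation}\label{big}
\|b\|\ge c\,(a_++2\sigma).
\end{equation}
Consider a round $s$ that is decisive for $b$, with greedy path $i_1,\dots,i_k$.

\emph{Step 1: slot $j\in[k]$ ends with $|y_j-i_j|\le1/8$.} Assume this for the earlier slots. Then $y_1,\dots,y_{j-1}$ are constant in slot $j$. During its sweeps, the node $p(i_1,\dots,i_{j-1},i)$ is therefore applied whenever $|y_j-i|\le1/4$. Let $\varphi_i$ be the score \eqref{score} minus $a$. Then $\varphi_{i_j}\in[-D,D+1]$, and $\varphi_i\le\varphi_{i_j}-g$ for $i\ne i_j$. By \eqref{frozen},
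\[
E^\pm\ge\theta_\nu-\varphi_i-g/8\ \text{ in dip $i$},\qquad E^\pm\le\theta_\nu-\varphi_i+g/8\ \text{ at its bottom}.
\]
Choose $\nu_0$ with $\varphi_{i_j}-g/2\le\theta_{\nu_0}\le\varphi_{i_j}-g/4$, and let $J=[i_j-\frac18,i_j+\frac18]$.

Let $\nu\ge\nu_0$. In a forward sweep, $E^+\ge1$ at the left end of $J$ and $E^+\le-g/8$ at the right end. In a backward sweep, $E^-\le-g/8$ at the left end and $E^-\ge1$ at the right end. Since $E^\pm$ is continuous within each sweep, \eqref{ydot} shows that $y_j$ cannot leave $J$ in any of these sweeps.

For $\nu=\nu_0$ we have, in addition, $E^+\ge g/4$ on $[0,i_j-\frac18]$ and $E^-\ge g/4$ on $[i_j+\frac18,N+1]$. A sweep spent entirely in the corresponding interval would move $y_j$ by at least $N\ell(\Delta/2)(g/4)=5N/2>N+1$, which is impossible. So the forward sweep ends with $y_j$ in $J$ or to its right, and the backward sweep ends with $y_j\in J$. It remains there for the rest of the round.

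\emph{Step 2: the hold raises $h$.} The root fits $\hat b$. Suppose that $p(i_1,\dots,i_{j-1})$ fits $\hat b$, with $j\le k$. The offsets lie in $[0,\sigma\eta]$, so (T) and \eqref{big} give
\[
\ip{\hat b}{p(i_1,\dots,i_j)}\ge\rho_j+\eta-\sigma\eta/\|b\|\ge\rho_j .
\]
By induction $p(i_1,\dots,i_k)$ fits $\hat b$. By (T), it has a child $p=p(i_1,\dots,i_k,i)$ with $\ip{\hat b}{p}\ge1/c$. Whenever $y_{k+1}\in i+N\Z$ during the hold, \eqref{frozen} and \eqref{big} give $\dot h\ge2\sigma-g/8>\sigma$, and so $\dot y_{k+1}=N\ell(\sigma-\dot h)<0$. Thus $y_{k+1}$ increases by at most $N$ during the hold. By \eqref{last}, $h$ increases by at least $\sigma(1-\alpha)T-1/\ell$.

\emph{Step 3: summing over the rounds.} Outside the hold, $h$ loses at most $D\alpha T$. Since $1/\ell\le\alpha T$ and $\sigma\le1\le D$, a decisive round raises $h$ by at least $(\sigma-3D\alpha)T$. Any other round changes $h$ by at least $-DT\ge(\sigma-3D\alpha)T-2DT$. By (D), the total change is at least $(\sigma-5D\alpha)\tau\ge\sigma\tau/2$. Consequently $\mu$ falls by at least $M\sigma\tau/(2\delta)\ge2D\tau$, while $r$ changes by at most $D\tau$.
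\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Gain.} Implied constants depend only on $c,\ep,\Lambda$. We have $1/\eta=O(n)$ and $\log N=O(n)$. Lemma \ref{lem:ties} then gives $1/g=O(n^3)$ and $S=O(n^2)$. Hence $R=O(n^3)$, $1/\Delta=O(n^9)$ and $\ell=O(n^{12})$.

The functions $\bar h$, $V^\pm$, $P_j$ and $\mu H$ (the last extended by zero to $h\ge\delta$) have bounds and Lipschitz constants $O(1)$. On each ramp, sweep or hold, and for $x\in\C$, every $y_j$ is $O(N\ell/\Delta)$-Lipschitz in $(t,x,z)$. On these pieces, $K$ is therefore $O(Nn^{21})$-Lipschitz and $F$ is $O(Nn^{33})$-Lipschitz. Both are continuous across the junctions, because $\chi$ and $\dot\chi$ vanish at the ends of sweeps and $\psi$ vanishes at the ends of slots. So the same bounds hold for all $t\in\R$.

Extend $F$ and $K$ to $x\notin\C$ componentwise by McShane's formula. This preserves periodicity and costs a factor $\sqrt n$ for $K$. By \eqref{range}, $z_j\in[-\ell\delta,2+\ell\delta]$ as long as $x\in\C$. Rescaling this interval to $[0,1]$ costs a factor $O(\ell)$ for $K$ and nothing for $F$. The gain is thus $O(Nn^{33.5})$, and \eqref{N} gives the stated bound.

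\emph{Admissibility.} Since $h(x(0))\ge\ep>\delta$, we have $X(0)=0$. At $h=0$ we would have $X\ge1$, so $h>0$ as long as $X\le3\ep/4$. Suppose that $X$ first reaches $3\ep/4$ at time $t_2$. Let $t_1$ be the last earlier time at which $X=\ep/4$. By Lemma \ref{lem:period}, $X$ does not increase over any full period inside $[t_1,t_2]$. The rest of this interval has length at most $2\tau$. Hence
\[
\ep/2=X(t_2)-X(t_1)\le2D'\tau=g/4<\ep/2,
\]
a contradiction. So $X<3\ep/4$ and $h>0$ at all times. Where $h\ge\delta$, $v=0$. Where $h\le\delta$,
\[
\|v\|\le\mu\le r+3\ep/4\le c\|v^*\|+c\Lambda\delta+3\ep/4\le c\|v^*\|+\ep .
\]

\emph{Autonomous filter.} Add an angular state with $\dot z_0=1/\tau$ and $z_0(0)=0$, and replace $t$ by $\tau z_0$. Since $\tau\le1$, the gain does not increase.
\end{proof}

\begin{remark}\label{rem:grad}
If $\rho>0$ and $c=1/\rho$, no search is needed. With $v=\mu e$, we have $\dot h\ge2\sigma$ whenever $X\ge\ep/4$, so $X$ decreases at those times. This static filter is admissible, and its Lipschitz constant on $\C$ does not depend on $n$.
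\end{remark}

\subsection{The Optimal Trade-off}
We can now answer Problem \ref{prob} on the exponential scale.

\begin{corollary}\label{cor}
Fix $c,\rho,\ep,\Lambda$ with $\rho\bar c<1$ and $\Lambda\ge c+2$. Let $k=k(n)\le n$ and $n\to\infty$.\\
(i) If $k=o(n/\log n)$, then
\[
\tfrac12\log Q(c+2\ep)-o(1)\;\le\;\frac{k+1}{n}\log L^*(n,k)\;\le\;\tfrac12\log Q(c)+o(1).
\]
If also $k\ge1$, the same bounds hold for $\frac kn\log L^*_{\rm a}(n,k)$.\\
(ii) For $k\ge1$, each of $L^*(n,k)$ and $L^*_{\rm a}(n,k)$ is bounded by a polynomial in $n$ if and only if $k=\Omega(n/\log n)$.
\end{corollary}
\begin{proof}
The plants in Theorems \ref{thm:lower} and \ref{thm:auto} satisfy Assumptions \ref{as:h}--\ref{as:cone}, and $Q(\bar c)>1$. Take logarithms in Theorems \ref{thm:lower}--\ref{thm:upper}.
\end{proof}

\begin{remark}
The two sides of (i) meet as $\ep\to0$. In that limit, order and gain matter only through the rate $\mathcal R=(k+1)\log L/n$, and the threshold ratio is
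\[
c(\mathcal R)=\big(1-(1-\rho^2)\exp(-2\mathcal R)\big)^{-1/2}.
\]
It decreases from the ratio $1/\rho$ of Remark \ref{rem:grad} at $\mathcal R=0$ to $1$ as $\mathcal R\to\infty$. On this scale, access to a clock is worth exactly one state.
\end{remark}

\section{Examples}\label{sec:examples}
The two examples correspond to the two designs of \cite{wang}.

\begin{example}[Full matrix, two adaptive laws]
Let $n=100$, $k=2$, $\rho=0.1$ and $\ep=0.01$. The gradient filter has ratio $10$. Suppose that we ask for $c=1.1$. Then $\bar c=1.12$ and $Q(\bar c)\approx4.88$. Theorem \ref{thm:lower} gives $L>3\times10^8$. If the filter is autonomous and the input matrix may drift, Theorem \ref{thm:auto} gives $L>8\times10^{12}$.
\end{example}

\begin{example}[Diagonal matrix]
Let $\kappa>1$, and let $G$ be diagonal with entries in $[\kappa^{-1/2},\kappa^{1/2}]$. Since $(G-\kappa^{-1/2}I)(\kappa^{1/2}I-G)\succeq0$, every unit vector $e$ satisfies
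\[
2\|Ge\|\le\|Ge\|^2+1\le(\kappa^{1/2}+\kappa^{-1/2})\ip{e}{Ge}.
\]
This is the Kantorovich inequality, and it gives Assumption \ref{as:cone} with $\rho=2\sqrt\kappa/(\kappa+1)$. Under Assumptions \ref{as:h} and \ref{as:reg}, Theorem \ref{thm:upper} therefore reaches any fixed ratio $c>1$ at polynomial gain with $\lceil n/\log n\rceil$ adaptive laws, compared with the $2n$ laws used in \cite[Theorem 1]{wang}.

This order cannot be lowered when $\rho\bar c<1$ and $\ep\sqrt\kappa<1$. In \eqref{B1} take $e=n^{-1/2}(1,\dots,1)^\top$ and $B=\sqrt\kappa$. Let the diagonal entries be independent, equal to $\kappa^{1/2}$ with probability $1/(\kappa+1)$ and to $\kappa^{-1/2}$ otherwise. Then $\E\beta=\rho e$ and $\E\|\beta\|^2=1$. By the central limit theorem, $\Pb(\|\beta\|\ge1)\ge1/3$ for large $n$. Condition on this event. By Hoeffding's inequality, Lemma \ref{lem:count} applies with
\[
q=3\exp\Big(-\frac{2\kappa\,(1/\bar c-\rho)^2}{(\kappa-1)^2}\,n\Big).
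\]
Hence a filter of polynomial gain that is admissible for these diagonal plants has order $\Omega(n/\log n)$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
For systems with many inputs, an unknown control-input matrix and bounded tangential disturbances, a safety filter cannot combine few adaptive laws, moderate gain and low conservatism. We determined the exponential rate of this trade-off as the tolerance tends to zero, and showed that order $n/\log n$ is the threshold for polynomial gain. The filter in Theorem \ref{thm:upper} serves to show that the lower bounds are sharp. Its table of directions is exponentially large, its factor $n^{36}$ has not been optimized, and it uses exact measurements. Whether the same order can be reached with an efficiently computable table, and how measurement noise changes the trade-off, remain open.

\section*{Appendices}

\begin{lemma}\label{lem:cap}
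Let $\rho\bar c<1$, and let $w$ be uniform on $\Sp^{n-2}$. For every unit vector $p\in\R^n$,
\[
\Pb\big(\ip{\beta_w}{p}>1/\bar c\big)\le\tfrac12\,Q(\bar c)^{-(n-2)/2}.
\]
\end{lemma}
\begin{proof}
Define $\vartheta\in(0,\pi/2)$ by $\sin^2\vartheta=1/Q(\bar c)$, so that $\rho^2+\bar\rho^2\cos^2\vartheta=\bar c^{-2}$. Write $p=(p_1,p_2\hat p)$ with $p_2\ge0$ and $\hat p\in\Sp^{n-2}$. If $\ip{w}{\hat p}\le\cos\vartheta$, the Cauchy--Schwarz inequality gives $\ip{\beta_w}{p}\le\rho p_1+\bar\rho p_2\cos\vartheta\le1/\bar c$. The remaining cap has measure
\[
\frac{\int_0^\vartheta\sin^{n-3}\phi\,d\phi}{2\int_0^{\pi/2}\sin^{n-3}\phi\,d\phi}\le\frac12\sin^{n-2}\vartheta .
\]
To see the inequality, substitute $\sin\phi=\sin\vartheta\sin\phi'$ in the numerator and use $\cos\phi\ge\cos\phi'$.
\end{proof}

The next lemma uses Rogers' covering theorem \cite{rogers} in the following form. There is an absolute constant $A_0$ such that, for every $t>1$, a ball of radius $t$ in $\R^l$ can be covered by at most $A_0l^{5/2}t^l$ unit balls. Rogers proves this for $l\ge9$, and the volume bound $(3t)^l$ covers $l\le8$.

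\begin{lemma}\label{lem:tree}
Let $\rho c<1$. There is a tree with root $e_0$ that satisfies \eqref{N} and (T).
\end{lemma}
\begin{proof}
Let $p$ be a node at depth $j-1$, and put $t_j=\bar\rho_j(n+1)/(n+2)<1$. Cover the ball with center $\rho_{j-1}p$ and radius $\bar\rho_{j-1}$ by balls of radius $t_j$. Since
\[
(\bar\rho_{j-1}/t_j)^{n+1}\le3\,Q(c)^{\frac{n+1}{2(k+1)}},
\]
Rogers' theorem allows a number $N$ of balls as in \eqref{N}. Take the normalized nonzero centers as the children of $p$, and fill any unused places with arbitrary unit vectors.

If $p$ fits $\hat b$, then $\|\hat b-y\|\le t_j$ for some center $y$, which must be nonzero. Therefore
\[
\frac{\ip{\hat b}{y}}{\|y\|}\ge\frac{1-t_j^2+\|y\|^2}{2\|y\|}\ge\sqrt{1-t_j^2}\ge\rho_j+\frac{\bar\rho_j^2-t_j^2}{2}\ge\rho_j+\frac{\bar\rho_j^2}{2(n+2)}\ge\rho_j+\eta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ties}
Let $k\le n$, and set
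\[
\lambda=\frac{\log(4nN/\alpha)}{\sigma\eta},\qquad g=\frac{\alpha}{8n\lambda},\qquad S=\Big\lceil\frac{2(n+1)}{\alpha^2}\log\Big(1+\frac{4D}{g}\Big)\Big\rceil+1 .
\]
Then $g<\sigma$, and there are offsets in $[0,\sigma\eta]$ that satisfy (D).
\end{lemma}
\begin{proof}
The inequality $g<\sigma$ is immediate. Draw all offsets independently from the exponential distribution of rate $\lambda$. Such a variable $o$ satisfies
\[
\Pb(o\ge t+2g)\ge\exp(-2\lambda g)\,\Pb(o\ge t)\qquad\text{for every real }t.
\]
Fix $b$, a round, a depth and an index $i$. Condition on the offsets at smaller depths and on those of the other indices. The probability that $i$ wins by at least $2g$ is at least $\exp(-2\lambda g)$ times the probability that it wins. Averaging and summing over $i$, the winning margin is below $2g$ with probability at most $2\lambda g$.

Say that a round \emph{fails} for $b$ if one of its $k$ margins is below $2g$ or one of its offsets exceeds $\sigma\eta$. This has probability at most
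\[
2k\lambda g+kN\exp(-\lambda\sigma\eta)\le\alpha/2 .
\]
The rounds are independent. By Hoeffding's inequality, more than $\alpha S$ of them fail with probability at most $\exp(-\alpha^2S/2)$.

The ball $\|b\|\le D$ has a $g/2$-net of at most $(1+4D/g)^{n+1}$ points. By the choice of $S$, there is an outcome in which at most $\alpha S$ rounds fail for each net point. Fix it, and truncate all offsets at $\sigma\eta$. This does not alter the rounds that did not fail. Finally, moving $b$ by at most $g/2$ changes each difference of two scores \eqref{score} by at most $g$. So a round that does not fail for a net point is decisive, with the same greedy path, for every $b$ within $g/2$ of that point.
\end{proof}

\end{document}
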